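# A Short Proof of the Finiteness of Offline Spectral Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kotsovsky, Geche and Batyuk showed that offline spectral learning of a polynomial threshold unit stops after finitely many corrections under a two-parameter rule for the normalizing coefficient. We prove their theorem by expanding one square. A suitably scaled solution vector has the property that the k-th correction reduces the squared distance to it by at least the additive parameter $\tau_k$. The proof uses no earlier result. It requires only that the bounded sequence $\{\tau_k\}$ have a divergent sum, and it also gives a bound on the number of iterations.**

Keywords—offline learning, polynomial threshold unit, relaxation method, finite termination.

## I. Introduction

A polynomial threshold unit (PTU) outputs the sign of a polynomial in its inputs, so training it amounts to solving linear inequalities in the coefficients. The spectral algorithm, which goes back to Dertouzos [1], does this by an offline version of the relaxation method [2]. Kotsovsky, Geche and Batyuk [3, Proposition 1] gave a family of step sizes for which it terminates. Their proof uses the integrality of spectra to construct a polytope of solutions. It extends the Fejér condition from the vertices to the whole polytope and then invokes a convergence lemma for Fejér sequences.

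Related results are known for convex feasibility problems. Bauschke, Wang, Wang and Xu [4] give two termination proofs. One rests on Raik's theorem about Fejér sequences, and the other on a descent estimate that degenerates when the relaxation parameter equals 2. Kolobov, Reich and Zalas [5] obtain a descent estimate that covers this value, through two lemmas on cutters and a ball of solutions. The main theorems of both papers are stated for additive terms tending to zero.

The closest argument to ours is Ridgway's proof of the perceptron theorem, presented in [6] and recently generalized by Bauschke and Tung [7]. It follows the squared distance to a large multiple of a solution, and we borrow this idea. The estimate in [7] discards the current residual and needs bounded step sizes. The spectral step size grows with the residual, so applying [7] would first require a separate boundedness proof. Steps that combine a multiple of the residual with an additive term go back, as we recall it, to Yakubovich [8], and later work on spectral learning includes [9]. We have not been able to consult the proofs in these last two papers.

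The method is therefore classical, and our contribution is the short proof that it gives for the theorem of [3]. We keep the residual in the expansion, where it absorbs the variable part of the step. We also choose the reference vector so that the denominator of the step cancels. No integrality, interior point, convergence lemma, or preliminary bound on the weights or step sizes is then needed.

Sections II and III describe the units and the learning rule. Section IV proves the theorem, and Section V counts the iterations.

## II. Polynomial Threshold Units

Let $E_2=\{-1,1\}$. A character of $E_2^n$ is a product of some of the coordinates, the empty product being $\chi_0=1$. Fix a set $X=\{\chi_{i_1},\dots,\chi_{i_m}\}$ of characters and write $\chi(\mathbf a)=(\chi_{i_1}(\mathbf a),\dots,\chi_{i_m}(\mathbf a))$. The PTU with weight vector $\mathbf w\in\mathbb R^m$ computes

$$f_{\mathbf w}(\mathbf a)=\operatorname{sgn}(\mathbf w,\chi(\mathbf a)),\qquad \mathbf a\in E_2^n,$$

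where $(\cdot,\cdot)$ is the Euclidean inner product and $\operatorname{sgn}0=0$. The vector $\mathbf w$ is *X-acceptable* if $f_{\mathbf w}$ has no zeros. A function $f:E_2^n\to E_2$ is *X-threshold* if the set $W_X(f)=\{\mathbf w\mid f_{\mathbf w}=f\}$ is nonempty.

Let $G$ be the finite set of all functions $g:E_2^n\to\{-1,0,1\}$. The *spectral vector* of $g\in G$ is

$$\mathbf s_X(g)=\sum_{\mathbf a\in E_2^n}g(\mathbf a)\chi(\mathbf a).$$

For real $x$ and $|y|\le1$ we have $x(\operatorname{sgn}x-y)=|x|\,|\operatorname{sgn}x-y|$. Summing over $E_2^n$ gives

$$\big(\mathbf w,\mathbf s_X(f_{\mathbf w})-\mathbf s_X(g)\big)=\sum_{\mathbf a\in E_2^n}|(\mathbf w,\chi(\mathbf a))|\,|f_{\mathbf w}(\mathbf a)-g(\mathbf a)|. \tag{1}$$

This is the computation behind Chow's theorem [10].

## III. Learning Framework

Let $f$ be an X-threshold function, let $\mathbf w^0\in\mathbb R^m$ be arbitrary, and let $\sigma_k,\tau_k\ge0$. At step $k$ put

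$$f^k=f_{\mathbf w^k},\qquad \mathbf d^k=\mathbf s_X(f)-\mathbf s_X(f^k),\qquad \rho_k=-(\mathbf w^k,\mathbf d^k).$$

The process stops if $f^k=f$. Otherwise it makes the correction

$$\mathbf w^{k+1}=\mathbf w^k+\alpha_k\mathbf d^k,\qquad \alpha_k=\frac{\sigma_k\rho_k+\tau_k}{\|\mathbf d^k\|^2}. \tag{2}$$

Every correction direction $\mathbf d^k$ lies in the finite set

$$D=\{\mathbf s_X(f)-\mathbf s_X(g)\mid g\in G,\ g\ne f\}.$$

Apply (1) first with $\mathbf w=\mathbf w^k$ and $g=f$, and then with $\mathbf w=\mathbf v\in W_X(f)$ and $g\neq f$. Since $\mathbf v$ is X-acceptable, we obtain

$$\rho_k\ge0,\qquad (\mathbf v,\mathbf d)>0\quad\text{for all }\mathbf v\in W_X(f),\ \mathbf d\in D. \tag{3}$$

In particular $\mathbf 0\notin D$, so $\alpha_k$ is well defined and nonnegative.

**Remark 1.** In [3] all iterates are X-acceptable, so $\rho_k>0$ at each correction by (1). The step size there is $t_k\alpha_k^0$, where $\alpha_k^0=\rho_k/\|\mathbf d^k\|^2$ and $t_k=\sigma_k+\tau_k/\rho_k$. This is exactly (2).

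**Remark 2.** To keep the iterates X-acceptable, [3, Remark 2] multiplies some corrections by factors $\theta_k\in[1/2,1]$. The result is again (2), with parameters $\theta_k\sigma_k$ and $\theta_k\tau_k$. This replacement preserves the hypotheses of Proposition 1 below. The proposition therefore covers the algorithm both with and without the adjustment.

## IV. Finiteness of the Learning Algorithm

A nonnegative sequence that does not tend to zero has a divergent sum. Hence the following statement contains Proposition 1 of [3].

**Proposition 1.** *Let $f$ be an X-threshold function. Suppose that, for some constant $\tau$,*

$$0\le\sigma_k\le2,\qquad 0\le\tau_k\le\tau\quad(k=0,1,\dots),\qquad \sum_{k=0}^\infty\tau_k=\infty.$$

*Then the process (2) stops after finitely many steps at a vector $\mathbf w^r\in W_X(f)$.*

**Proof.** Since $D$ is finite, (3) shows that a sufficiently large multiple $\mathbf u$ of a vector in $W_X(f)$ satisfies

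$$2(\mathbf u,\mathbf d)\ge\tau+\|\mathbf d\|^2\quad\text{for all }\mathbf d\in D.$$

At each correction $\alpha_k\|\mathbf d^k\|^2=\sigma_k\rho_k+\tau_k$ and $\alpha_k,\rho_k\ge0$. Therefore

$$\begin{aligned}
\|\mathbf w^k-\mathbf u\|^2-\|\mathbf w^{k+1}-\mathbf u\|^2
&=\alpha_k\big(2(\mathbf u,\mathbf d^k)+2\rho_k-\alpha_k\|\mathbf d^k\|^2\big)\\
&=\alpha_k\big(2(\mathbf u,\mathbf d^k)-\tau_k+(2-\sigma_k)\rho_k\big)\\
&\ge\alpha_k\|\mathbf d^k\|^2\ \ge\ \tau_k .
\end{aligned} \tag{4}$$

If the process never stopped, summing (4) would give $\sum_k\tau_k\le\|\mathbf w^0-\mathbf u\|^2$, a contradiction. ∎

## V. Number of Iterations

The conclusions of [3] ask for bounds on the number of iterations. The same expansion gives one when $\mathbf u$ is chosen explicitly.

**Proposition 2.** *Let $f(\mathbf a)(\mathbf v,\chi(\mathbf a))\ge1$ for all $\mathbf a\in E_2^n$, as holds for every integer vector $\mathbf v\in W_X(f)$. Let $\tau>0$. If the process (2) makes $r$ corrections with $0\le\sigma_k\le2$ and $0\le\tau_k\le\tau$ for $k<r$, then*

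$$\sum_{k=0}^{r-1}\frac{\tau_k}{\tau}\le2^{n+1}\left\|\mathbf v-\frac{\mathbf w^0}{\tau}\right\|^2. \tag{5}$$

**Proof.** For $k<r$ put $N_k=\sum_{\mathbf a}|f(\mathbf a)-f^k(\mathbf a)|\ge1$. By (1), $(\mathbf v,\mathbf d^k)\ge N_k$. As vectors indexed by $E_2^n$, the characters are orthogonal and have squared norm $2^n$. Bessel's inequality thus gives

$$\|\mathbf d^k\|^2\le2^n\sum_{\mathbf a}\big(f(\mathbf a)-f^k(\mathbf a)\big)^2\le2^{n+1}N_k.$$

For $\mathbf u=\tau\mathbf v$ it follows that

$$2(\mathbf u,\mathbf d^k)-\tau_k\ge\tau N_k\ge2^{-n-1}\tau\|\mathbf d^k\|^2.$$

The two equalities in (4) hold for every $\mathbf u$. Hence the $k$-th correction reduces the squared distance to $\tau\mathbf v$ by at least $2^{-n-1}\tau\tau_k$. Summing over $k<r$ gives (5). ∎

For constant $\tau_k=\tau$, the left side of (5) is the number of corrections. The adjustment in Remark 2 at most doubles the resulting bound.

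The factor $2^{n+1}$ is best possible up to a factor of 4. To see this, take $X=\{\chi_0\}$, $f\equiv1$, $\mathbf v=1$, $\mathbf w^0=-1$, $\sigma_k=0$ and $\tau_k=\tau=1$. While the weight is negative, each correction adds $2^{-n-1}$ to it. More than $2^{n+1}$ corrections are therefore made, and the right side of (5) equals $2^{n+3}$.

## VI. Conclusions

The finiteness theorem of [3] follows from the sign relations (3) and the single estimate (4). The proof allows the bounded parameters $\tau_k$ to tend to zero, provided their sum diverges, and it does not need the intermediate weight vectors to be X-acceptable. The same computation bounds the number of iterations. The other question raised in [3], about the size of the corresponding integer weights, is not treated here.
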